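# Learning Flexible Task Clusters from Small Tasks: Minimax Rates under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask learning (MTL) with flexible task clusters, each feature groups the tasks in its own way. This paper asks how many tasks are needed to estimate the centers and sizes of these groups when each task has only $n\le D$ noisy samples of $D$ features. We assume standard Gaussian inputs, weights in $[-1,1]$, a fixed bound $k\ge2$ on the number of clusters per feature, and Gaussian noise of variance $\sigma^2$. The dimension is large, and both the number of tasks and $1/\sigma$ are at most $\exp(D^{1/12})$. In the worst case, the other features are shown to hide a given feature like Gaussian noise with variance of order $\min\{D+\sigma^2,\sigma^2k^{2D/n}\}$. This creates a threshold at $n_*=2D\log k/\log(1+D/\sigma^2)$. For $\sigma\le1$ and a small fixed accuracy $\varepsilon$, the optimal number of tasks is of order $(D/(n\varepsilon^2))^{2k-1}\log D$ when $n\le n_*$, and it is attained in polynomial time. For fixed $\gamma>0$ and $(1+\gamma)n_*\le n\le D/2$, it falls to order $D/(n\varepsilon)$, attained by exhaustive search.

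## 1. Introduction

MTL is most needed when no task has enough data to be learned alone. A common remedy is to assume that the tasks form clusters (Jacob et al., 2008). Zhong & Kwok (2012) observed that one clustering is often too rigid, since customers may agree on most attributes of a product and split into camps on the rest. Their method, FlexTClus, forms a separate clustering for each feature. One of their experiments reads such clusters off a survey with 13 attributes and 8 training samples per respondent.

The available theory says little about tasks with fewer samples than features. The consistency result for FlexTClus lets the size of every task grow with the dimension fixed. Tang & Song (2016) study a related fusion penalty. Recently, Li & Li (2026) obtained minimax rates for pairwise fusion in terms of the number of weights that differ from their feature's most common value. When the clusters have comparable sizes, their conditions require on the order of as many samples per task as there are active features.

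More is known in neighboring models. Task-level clusters form a mixture of linear regressions. There, many small tasks can make up for a shortage of large ones (Kong et al., 2020), and noiseless separated mixtures can be learned from a number of samples nearly linear in $D$ (Li & Liang, 2018). Fan et al. (2026) estimate one prior shared by all the coefficients of a single regression. For one feature in isolation, the problem is a Gaussian mixture, whose minimax rate is known (Heinrich & Kahn, 2018; Wu & Yang, 2020).

However, feature-level clusters allow $k^D$ different weight vectors, so no two tasks need be alike. Each feature is observed through the interference of all the others. This interference is large, with variance of order $D$. It is also discrete and is generated by inputs that the learner sees, so one may hope to cancel it.

In this paper, we determine up to a constant factor how much of it can be cancelled. What remains has variance of order
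$$
\nu=\min\{D+\sigma^2,\ \sigma^2k^{2D/n}\}. \tag{1}
$$
The two terms are equal at $n=n_*$. Below this point, no estimator improves in order on treating the other features as noise, and the number of tasks must grow as the power $2k-1$ of $D/n$. Slightly above it, the number of samples need only be proportional to the number of unknown centers, for fixed accuracy and low noise.

Technically, the main difficulty is the lower bound for $\sigma^2\ll D$. Random projections of spread-out distributions are nearly Gaussian (Sudakov, 1978; Diaconis & Freedman, 1984), and Reeves & Pfister (2019) applied this idea to regression posteriors. Such approximations are only polynomially accurate, and their errors accumulate over $D^{2k-1}$ tasks. We prove instead that the projection *contains an independent Gaussian summand*, with an error smaller than every power of $D$.

**Notation**: A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, TV is total variation distance, and $d_W$ is the 1-Wasserstein distance. $\mathrm{He}_j$ is the $j$th monic Hermite polynomial for $\mathcal N(0,1)$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ unless stated otherwise.

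## 2. The Model

There are $T$ tasks. Task $t$ provides $X^{(t)}\in\mathbb R^{n\times D}$ and
$$
y^{(t)}=X^{(t)}w_t+\sigma e^{(t)},
$$
where all entries of the $X^{(t)}$'s and $e^{(t)}$'s are independent $\mathcal N(0,1)$.

### 2.1. Feature-Level Clusters of Task Parameters

Let $\mathcal W_k$ be the set of matrices $W=[w_1,\dots,w_T]\in[-1,1]^{D\times T}$ with at most $k$ distinct values in each row. Let $k_d$ be the number of values in row $d$, and let $G_d$ be the empirical distribution of that row. The atoms of $G_d$ are the cluster centers of feature $d$, and its masses are the relative cluster sizes.

The minimax error $\varepsilon_*(n,T)$ is the infimum of all $\varepsilon$ for which some estimator satisfies
$$
\Pr\Big(\max_d d_W(\hat G_d,G_d)\le\varepsilon\Big)\ge\tfrac34\qquad\text{for every }W\in\mathcal W_k .
$$
Throughout, $k\ge2$ is fixed, $k$ and $\sigma$ are known, $D$ is sufficiently large, and
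$$
1\le n\le D,\qquad T\le \exp(D^{1/12}),\qquad \sigma\ge\exp(-D^{1/12}). \tag{2}
$$
We write
$$
m=2k-1,\qquad \delta=\sqrt{\frac{\log D}{T}},\qquad n_*=\frac{2D\log k}{\log(1+D/\sigma^2)} .
$$

### 2.2. Properties

The following Theorem bounds the minimax error from both sides.

**Theorem 1.** *Assume (2) and $T\ge\log D$. With $\nu$ as in (1), let*
$$
\psi=\min\Big\{1,\ \sqrt{\frac{\nu}{n}}\Big(\frac{\log D}{T}\Big)^{\frac1{4k-2}}\Big\}.
$$

1. *For every $n$, $\varepsilon_*(n,T)\ge c\psi$.*
2. *If $n\le n_*$, then $\varepsilon_*(n,T)\le C\psi$, and a polynomial-time estimator attains this bound.*
3. *If $n>n_*$, then $\varepsilon_*(n,T)\le C\psi+C\,\dfrac{D\log(2+D/\sigma^2)}{nT}$.*

If $\sigma\ge1$ and $T\ge D$, the last term is $O(\log^2D/T)=O(\psi)$. In that case $\varepsilon_*\asymp\psi$ for all $1\le n\le D$.

The lower bound comes from a comparison of experiments that involves no loss function. It shows that the data of a task can be simulated from a regression on a *single* feature with noise variance of order $\nu$.

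**Theorem 2.** *Assume (2), and let $N=D-\lceil D^{1/4}\rceil$. There are $c_0=c_0(k)>0$ and a scale $a\in[0,1]$ with the following property. Let $u$ be uniform on $\{1/k,2/k,\dots,1\}^N$. Let $x,e,\tilde e\in\mathbb R^n$ and $X\in\mathbb R^{n\times N}$ be standard Gaussian, with all of these variables independent. There is a randomized map, not depending on $w$, that for every $w\in\mathbb R$ turns*
$$
(x,\ xw+\sqrt{c_0\nu}\,\tilde e)\qquad\text{into}\qquad(x,\ X,\ xw+aXu+\sigma e)
$$
*up to total variation $\exp(-2D^{1/12})$. If $\sigma\le1$ and $n\le n_*$, then $a\ge c$.*

Let $T_*(\varepsilon)$ be the smallest $T$ with $\varepsilon_*(n,T)\le\varepsilon$. The next Corollary gives its order on both sides of the threshold.

**Corollary 1.** *Fix $\gamma\in(0,1]$, and let $D$ be large in terms of $k$ and $\gamma$. Suppose that $\exp(-D^{1/12})\le\sigma\le1$ and $D^{-\gamma/20}\le\varepsilon\le c$. With constants depending on $k$ and $\gamma$,*
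$$
T_*(\varepsilon)\asymp
\begin{cases}
\Big(\dfrac{D}{n\varepsilon^2}\Big)^{2k-1}\log D, & 1\le n\le n_*,\\[2mm]
\dfrac{D}{n\varepsilon}, & (1+\gamma)n_*\le n\le D/2.
\end{cases}
$$

FlexTClus is also meant to discover how many clusters each feature has. Below the threshold, this costs one power of $D/n$ less than locating them.

**Corollary 2.** *Assume (2), $\sigma\le1$ and $n\le n_*$. Fix a sufficiently small $\rho=\rho(k)>0$. Restrict $\mathcal W_k$ to matrices in which the centers of each feature are at least $\rho$ apart and every cluster has at least $\rho T$ tasks. If $T\ge C(D/n)^{2k-2}\log D$, then all of $k_1,\dots,k_D$ can be found in polynomial time with probability at least $1-1/D$. If $C\log D\le T\le c(D/n)^{2k-2}\log D$, no estimator finds them with probability $3/4$ for every such $W$.*

The estimators are constructed in Sections 2.3 and 2.4. Section 3 proves the lower bounds and the Corollaries.

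### 2.3. Estimation via Moment Matching

Below the threshold, we apply the method of moments to each feature. This combines moment estimation for random coefficients (Beran & Hall, 1992) with the moment comparison of Wu & Yang (2020). Heavy tails are handled by a standard truncation.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_T$ be independent complex variables with $\mathbb E|\zeta_t|^2\le V^2$. With probability at least $1-D^{-4}$, the truncated average $\frac1T\sum_t\zeta_t\mathbf 1\{|\zeta_t|\le V/\delta\}$ is within $CV\delta$ of $\frac1T\sum_t\mathbb E\zeta_t$.*

*Proof.* Truncation changes each mean by at most $V\delta$. By Bernstein's inequality, the deviation is at most $C\big(V\sqrt{\log D/T}+(V/\delta)\log D/T\big)=2CV\delta$. ∎

#### 2.3.1. Computing the Moments

Let $s^2=(D+\sigma^2)/n\ge1$. For $1\le j\le m$, we form an unbiased estimate $M_{dtj}$ of $W_{dt}^j$ from task $t$.

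If $n\ge m$, take $m$ disjoint blocks of $\lfloor n/m\rfloor$ samples. For one sample $(x,y)$, we have $\mathbb E[x_dy]=W_{dt}$ and $\mathbb E(x_dy)^2\le3(D+\sigma^2)$. Let $M_{dtj}$ be the product of the averages of $x_dy$ over the first $j$ blocks.

If $n<m$, use one sample and put $M_{dtj}=y^j\,\mathrm{He}_j(x_d)/j!$. This is unbiased by $j$ Gaussian integrations by parts in $x_d$.

In both cases, $\mathbb EM_{dtj}^2\le Cs^{2j}$.

---

**Algorithm 1** Estimating the clusters of feature $d$.

1. For $j=1,\dots,m$, compute the truncated average $\hat M_j$ of $M_{d1j},\dots,M_{dTj}$.
2. List the distributions on $[-1,1]$ with at most $k$ atoms whose locations and masses are multiples of $1/T$.
3. Keep those whose $j$th moment is within $C_1s^j\delta$ of $\hat M_j$ for every $j\le m$.
4. Output a remaining distribution $\hat G_d$ with the fewest atoms, or any distribution if none remains.

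---

**Proposition 1.** *Let $C_1$ be a sufficiently large constant. With probability at least $1-1/D$, for every $d$, the output $\hat G_d$ has at most $k_d$ atoms, its $j$th moment is within $Cs^j\delta$ of that of $G_d$ for $j\le m$, and*
$$
d_W(\hat G_d,G_d)\le Cs\,\delta^{1/(2k_d-1)} .
$$

*Proof.* By Lemma 1 and a union bound, all the estimated moments are accurate to $Cs^j\delta$. Rounding the atoms of $G_d$ toward zero onto the grid changes its moments by at most $m/T\le m\delta$. The rounded distribution therefore survives step 3, which gives the first two claims.

Proposition 1 of Wu & Yang (2020) states the following. If two distributions on $[-1,1]$ have at most $\ell$ atoms each, and their first $2\ell-1$ moments differ by at most $\Delta$, then their distance $d_W$ is $O(\ell\Delta^{1/(2\ell-1)})$. Apply this with $\ell=k_d$ and $\Delta=Cs^{2k_d-1}\delta$. ∎

Thus the rate adapts to the actual number of clusters of each feature.

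#### 2.3.2. Time Complexity

Over all features, the moments take $O(nDT)$ operations and the search takes $O(DT^{2k})$. Since $\nu=D+\sigma^2$ for $n\le n_*$, and $d_W\le2$ always, part 2 of Theorem 1 follows.

### 2.4. Estimation via Interference Cancellation

Above the threshold, we first subtract a pilot fit of the other features.

**Proposition 2.** *Assume (2) and $n\ge D^{3/4}$. For every $\lambda\ge1$,*
$$
\varepsilon_*(n,T)\le C\,\frac{e^{\lambda}\sigma k^{D/n}}{\sqrt n}\big(\delta+\delta^{1/m}\big)+C\,\frac{D\log(2+D/\sigma^2)}{\lambda nT}.
$$

Assumption (2) gives $n_*\ge D^{3/4}$, so part 3 of Theorem 1 follows by taking $\lambda=1$. The rest of this section proves the Proposition.

#### 2.4.1. Isolating a Feature

Fix $d$, and let $x^{(t)}$ be column $d$ of $X^{(t)}$. Multiply the data of task $t$ by an orthogonal matrix that depends only on $x^{(t)}$ and sends it to $(\|x^{(t)}\|,0,\dots,0)'$. The other columns and the noise remain independent standard Gaussian. Only the first rotated sample now involves $W_{dt}$.

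Set aside the first two rotated samples. Reserve the next $\lceil\sqrt D\rceil$ for validation, and use the remaining $n_0$ for the pilot. Since $n\ge D^{3/4}$, we have $n_0\ge3n/4$ and $k^{D/n_0}\le Ck^{D/n}$.

#### 2.4.2. Computing the Pilot

Let $\Delta=\min\{1,\sigma/\sqrt D\}$. Consider weight matrices for the other $D-1$ features that have entries in $\Delta\mathbb Z\cap[-1,1]$ and at most $k$ values per row. Search for one whose residual on the pilot samples has norm at most $3\sigma\sqrt{n_0}$ in every task. The rounded true weights have Gaussian residuals of variance at most $2\sigma^2$, so the search succeeds with probability at least $1-Te^{-cn}$.

Let $v_t$ be $\sigma^2$ plus the squared Euclidean error of the pilot on task $t$. Call the task *bad* if
$$
v_t>\Lambda^2,\qquad\text{where }\Lambda^2=9e^{1+2\lambda}\sigma^2k^{2D/n_0}.
$$
We count the bad tasks by a union bound, as in compression-based recovery (Jalali & Maleki, 2016). Recall that $\Pr(\chi^2_{n_0}\le zn_0)\le(ez)^{n_0/2}$. Hence a fixed weight vector that would make a task bad passes its residual test with probability at most $k^{-D}e^{-\lambda n_0}$.

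There are at most $(3/\Delta)^{kD}$ choices of centers, $T^B$ choices of $B$ tasks, and $k^{DB}$ choices of cluster labels for those tasks. The tasks are independent, so the probability of having $B$ or more bad tasks is at most
$$
(3/\Delta)^{kD}\big(Te^{-\lambda n_0}\big)^B\le(3/\Delta)^{kD}e^{-\lambda nB/2}.
$$
With probability at least $1-e^{-D}$, their number is therefore at most
$$
B_0=\frac{4kD\log(3/\Delta)}{\lambda n}.
$$

Keep a task if its mean squared validation residual is at most $2\Lambda^2$. By $\chi^2$ tail bounds, the following hold except with probability $CTe^{-c\sqrt D}$: every task that is not bad is kept, every kept task has $v_t\le4\Lambda^2$, and $\|x^{(t)}\|^2\ge n/2$ for all $t$.

For each kept task, divide the pilot residuals of the first two rotated samples by $\|x^{(t)}\|$. Conditionally on the columns $x^{(t)}$ and on all pilot and validation samples, this gives independent variables
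$$
Z_t\sim\mathcal N(W_{dt},s_t^2),\qquad \tilde Z_t\sim\mathcal N(0,s_t^2),\qquad s_t\le s, \tag{3}
$$
where now $s^2=8\Lambda^2/n$. The individual variances $s_t^2$ are unknown.

#### 2.4.3. Computing the Clusters

Here $s$ may be very small, and ordinary moments would not give an error proportional to $s$. We use Fourier moments at several scales. The unbiased estimate below uses the complex-noise device of Stefanski (1989). The choice of frequency resembles the decimation argument of Batenkov et al. (2020).

**Lemma 2.** *Suppose that (3) is observed for $T$ tasks, with $s\ge e^{-\sqrt D}$. Suppose that the means of the $Z_t$'s lie in $[-1,1]$ and take at most $k$ values. Their empirical distribution $G$ can then be estimated to within $Cs(\delta+\delta^{1/m})$ in $d_W$, with probability at least $1-CD^{-2}$.*

*Proof.* Let $\Phi_G(\omega)=\int e^{i\omega w}\,dG(w)$. We have $\mathbb Ee^{i\omega Z_t-\omega\tilde Z_t}=e^{i\omega W_{dt}}$. For $0<\omega\le m/s$, let $\hat\Phi(\omega)$ be the average of the $e^{i\omega Z_t}$ plus the truncated average of the $e^{i\omega Z_t}(e^{-\omega\tilde Z_t}-1)$.

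The first average is an $(s\omega/\sqrt T)$-Lipschitz function of standard Gaussian variables. The terms of the second have second moment at most $C(s\omega)^2$. Gaussian concentration and Lemma 1 give, for each $\omega$,
$$
|\hat\Phi(\omega)-\Phi_G(\omega)|\le C_2s\omega\delta \tag{4}
$$
with probability at least $1-D^{-3}$.

Define the *scales* to be $1/s$ and those numbers $2^{-j}/s$, $j\ge1$, that are at least $1/4$. There are at most $D$ of them. Call a distribution *consistent* if, for each scale $\Omega$, it violates (4) on a subset of $(0,m\Omega]$ of measure at most $\Omega/(8m)$. By Markov's inequality, $G$ is consistent with probability at least $1-CD^{-2}$. Work on this event, and output a consistent $\hat G$ on $[-1,1]$ with at most $k$ atoms.

The atoms of $G$ and $\hat G$ together leave at most $m$ gaps. A gap of length $g$ contributes $gE$ to $d_W(G,\hat G)$, where $E\le1$ is the absolute difference of the two distribution functions on the gap.

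Fix a gap, and let $\Omega$ be the largest scale not exceeding $1/g$. Then $\Omega=1/s$ if $g\le s$, and $\Omega g\in(1/2,1]$ otherwise. Put $\zeta=\Omega g/(12\pi k^2)$, and draw $\omega$ uniformly from $(0,\Omega]$. Two things can go wrong.

- One of $\omega,2\omega,\dots,m\omega$ violates (4) for $G$ or for $\hat G$. This has probability at most $1/4$.
- Two atoms on opposite sides of the gap, at distance $z\ge g$, satisfy $|e^{i\omega z}-1|\le\zeta$. For one pair, this has probability at most $\pi\zeta(1+2/(\Omega z))\le1/(4k^2)$. There are at most $k^2$ pairs.

Choose an $\omega$ for which neither happens. The map $w\mapsto e^{i\omega w}$ sends the atoms on the two sides of the gap to two subsets of the unit circle at distance at least $\zeta$. Let $P$ be the interpolating polynomial, of degree at most $m$, that equals 1 on the left set and 0 on the right set.

A divided difference of positive order vanishes if all its nodes lie in one set. Otherwise, its recursion can be applied with one node from each set. By induction, the divided differences of order $j$ have modulus at most $(2/\zeta)^j$. Newton's formula then bounds the coefficients of $P$ by $C\zeta^{-m}$, and so
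$$
E=\Big|\int P(e^{i\omega w})\,d(G-\hat G)(w)\Big|\le C(\Omega g)^{-m}s\Omega\delta .
$$
If $g>s$, then $gE\le Cs\delta$. If $g\le s$, then $gE\le g\min\{1,C\delta(s/g)^m\}\le Cs\delta^{1/m}$. Summing over the gaps finishes the proof. ∎

Proposition 2 is trivial if $B_0\ge T/2$. Otherwise, apply Lemma 2 to the kept tasks, of which there are at least $T/2$. Dropping the other tasks changes $G_d$ by at most $2B_0/T$ in $d_W$. A union bound over $d$ completes the proof. ∎

## 3. Lower Bounds

### 3.1. Gaussian Summands of Random Projections

The next Lemma holds in every dimension. It needs no independence among coordinates, and no control of the covariance or of the fluctuations of the norm.

**Lemma 3.** *Let $b,\tau\in(0,1]$, and let $r\ge2$ be an integer. Let $\mu$ be a finitely supported distribution on the Euclidean unit ball such that two independent draws satisfy*
$$
\Pr(\|v-\tilde v\|\le b)\le e^{-H},\qquad H\ge C_br^4\big(r\log r+\log(1/\tau)\big),
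$$
*where $C_b$ is a sufficiently large constant depending only on $b$. For a fixed vector $g$, let $\pi_g$ be the law of $g'v+\tau z$, with $v\sim\mu$ and $z\sim\mathcal N(0,1)$ independent. Then there are probability distributions $q_g$ such that, for standard Gaussian $g$,*
$$
\mathbb E_g\,\mathrm{TV}\big(\pi_g,\ q_g*\mathcal N(0,b^2/8)\big)\le4\cdot2^{-r}.
$$

*Proof.* We cut $\mu$ into pieces whose points are nearly orthogonal around a center, and deconvolve each piece. The cutting is a density increment argument, in the spirit of low-entropy decompositions of measures (Eldan, 2020). Put
$$
\eta_0=\frac1{50r^2},\quad \eta=\frac{b\eta_0}2,\quad \kappa=\tau^2(2r)^{-4r},\quad \Delta=\tau2^{-r},\quad K=\log\frac8{\Delta\kappa}.
$$
For $C_b$ large enough, $e^{-H/2}\le2^{-r-1}e^{-K/\eta^2}$.

*Step 1: extracting a piece.* Start with any set $S$ with $\mu(S)\ge2^{-r}$, and with the center $o=0$. Suppose that for some unit vector $\theta$, the cap $\{v\in S:\theta'(v-o)\ge\eta\}$ has mass greater than $e^{-K}\mu(S)$. Then replace $S$ by this cap and $o$ by $o+\eta\theta$, and repeat.

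Each replacement lowers $\max_{v\in S}\|v-o\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ of them. At the end, $\mu(S)\ge2^{-r}e^{-K/\eta^2}$, and
$$
\mu\{v\in S:|\theta'(v-o)|\ge\eta\}\le2e^{-K}\mu(S)\quad\text{for every unit vector }\theta. \tag{5}
$$

Any ball of radius $b/2$ has mass at most $e^{-H/2}\le\mu(S)/2$. So at least half of the mass of $S$ satisfies $b/2<\|v-o\|\le1$. Divide this range into at most $2/\Delta$ intervals of length at most $\Delta$. This gives a piece $S_0\subseteq S$ with $\mu(S_0)\ge\Delta\mu(S)/4$, on which $\|v-o\|$ is within $\Delta$ of some $R\in[b/2,1]$.

Draw $v$ from $\mu$ conditioned on $S_0$, and put $\xi=(v-o)/\|v-o\|$. For an independent copy $\tilde\xi$, (5) gives
$$
\Pr(|\xi'\tilde\xi|\ge\eta_0)\le8e^{-K}/\Delta=\kappa. \tag{6}
$$

*Step 2: expanding its projection.* Replace $v$ by $o+R\xi$. This moves each point by at most $\Delta$, and so changes the projected law by at most $\Delta/\tau=2^{-r}$ in expected TV. After subtracting $g'o$ and dividing by $\sqrt{R^2+\tau^2}$, the projection becomes
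$$
\beta\,g'\xi+\sqrt{1-\beta^2}\,z,\qquad \beta^2=\frac{R^2}{R^2+\tau^2}\le1-\frac{\tau^2}2 .
$$
By Mehler's formula, its density with respect to $\mathcal N(0,1)$ is
$$
f_g(t)=\sum_{j\ge0}\beta^j\alpha_j(g)h_j(t),\qquad \alpha_j(g)=\mathbb E_\xi h_j(g'\xi).
$$
By (6),
$$
\mathbb E_g\alpha_j^2=\mathbb E(\xi'\tilde\xi)^j\le\eta_0^j+\kappa .
$$
Let $t\sim\mathcal N(0,1)$ be independent of $g$. The terms of $f_g$ with $j>r$ have total squared $L^2(g,t)$ norm at most $2\eta_0^{r+1}+2\kappa/\tau^2\le4^{-r}$.

*Step 3: deconvolving.* Define
$$
F_g(t)=\sum_{j=1}^r(\sqrt2\,\beta)^j\alpha_j(g)h_j(t).
$$
Let $U$ be the Ornstein–Uhlenbeck operator with $Uh_j=2^{-j/2}h_j$. Then $U(1+F_g)$ is exactly the part of $f_g$ with $j\le r$. The function $1+F_g$ has integral one, and we now show that it is almost nonnegative.

Gaussian hypercontractivity states that a polynomial $p$ of degree $j$ satisfies $\|p\|_r\le(r-1)^{j/2}\|p\|_2$ (Janson, 1997, Chapter 5). Applying it to both $\alpha_j$ and $h_j$,
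$$
\|F\|_{L^r(g,t)}\le\sum_{j=1}^r(\sqrt2\,r)^j\big(\eta_0^{j/2}+\sqrt\kappa\big)\le\frac14+\frac14 .
$$
Hence the negative part satisfies $\mathbb E(1+F)_-\le\mathbb E|F|^r\le2^{-r}$.

Let $\bar q_g$ be $(1+F_g)_+$, normalized to a probability density with respect to $\mathcal N(0,1)$. Its expected $L^1$ distance from $1+F_g$ is at most $2\cdot2^{-r}$. Since $U$ contracts $L^1$, the expected TV between the laws with densities $f_g$ and $U\bar q_g$ is at most $\frac32\cdot2^{-r}$.

The latter is the law of $(Q+z)/\sqrt2$, where $Q$ has density $\bar q_g$ and is independent of $z$. On the original scale, its Gaussian summand has variance $(R^2+\tau^2)/2\ge b^2/8$. Any excess variance can be absorbed into the other summand.

*Step 4: combining the pieces.* Remove $S_0$ from the support and repeat, until the remaining mass is below $2^{-r}$. The pieces do not depend on $g$. Mixing their approximations gives a total error of at most $(1+\frac32+1)2^{-r}$. ∎

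### 3.2. Spread of the Posterior

Put $c_1=e^{-14}/2$. If $\sigma^2>c_1\nu$, Theorem 2 holds with $a=0$ and any $c_0\le c_1$, by adding noise. So assume $\sigma^2\le c_1\nu$, and define $a$ by
$$
a^2D=c_1\nu .
$$
Since $\nu\le D+\sigma^2$, we have $\nu\le2D$ and $a\le1$. When $\sigma\le1$ and $n\le n_*$, this case applies and $a^2\ge c_1$.

**Lemma 4.** *Let $u$ be as in Theorem 2, and observe $n-1$ samples $(X,y)$ with $y=aXu+\sigma e$. Let $\tilde u$ be drawn from the posterior of $u$. There is $b=b(k)\in(0,1]$ such that*
$$
\Pr\big(\|u-\tilde u\|\le b\sqrt D\big)\le3e^{-\sqrt D}.
$$

*Proof.* Let $V=2a^2D$, and let $\varphi_V$ be the density of $\mathcal N(0,VI_{n-1})$. The marginal likelihood $p(y\mid X)$ falls below $e^{-\sqrt D}\varphi_V(y)$ with probability at most $e^{-\sqrt D}$.

Given $u$, the entries of $y$ are independent centered Gaussians of variance at most $V$. By the $\chi^2$ tail bound, $\|y\|^2\le V(2n+3\sqrt D)$ except with probability $e^{-\sqrt D}$. Outside these two events,
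$$
p(y\mid X)\ge(2\pi V)^{-(n-1)/2}e^{-n-2.5\sqrt D}.
$$

The posterior mass of a point $\bar u$ is $k^{-N}\varphi_{\sigma^2}(y-aX\bar u)/p(y\mid X)$. For fixed $u$ and $\bar u$,
$$
\mathbb E\varphi_{\sigma^2}(y-aX\bar u)=\big(2\pi(2\sigma^2+a^2\|u-\bar u\|^2)\big)^{-(n-1)/2}.
$$
Let $J(z)=z\log(ek/z)$, with $J(0)=0$. This function increases on $[0,1]$. At most $e^{DJ(j/D)}$ points differ from $u$ in exactly $j$ coordinates, and each of them has $\|u-\bar u\|^2\ge j/k^2$. For $z_0\in(0,1)$, the probability that $u$ and $\tilde u$ differ in at most $z_0D$ coordinates is therefore at most
$$
2e^{-\sqrt D}+e^{2.5\sqrt D}k^{-N}\sum_{0\le j\le z_0D}A_j,\qquad
A_j=e^{n+DJ(j/D)}\Big(\frac V{\sigma^2+a^2j/k^2}\Big)^{n/2}. \tag{7}
$$
Here $n-1$ was replaced by $n$, which is allowed because the ratio is at least one.

We claim that $A_j\le k^De^{-5\sqrt D}$ if $z_0=z_0(k)$ is small enough. There are three cases.

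- Suppose that $DJ(j/D)\le n$ and $n\ge\sqrt D$. By (1), $V/\sigma^2\le2c_1k^{2D/n}$. Hence $A_j\le e^{2n}(2c_1)^{n/2}k^D=e^{-5n}k^D$.
- Suppose that $DJ(j/D)\le n<\sqrt D$. By (2), $A_j\le e^{2n}(2D/\sigma^2)^{n/2}\le\exp(CD^{7/12})$.
- Suppose that $DJ(j/D)>n$. Since $J(z)\le C\sqrt z$, we have $D/j\le(CD/n)^2$. The ratio in $A_j$ is at most $2k^2D/j$, so $A_j\le e^{DJ(z_0)}(CD/n)^n$. As $n/D\le J(z_0)$, this is at most $k^{D/2}$ for small $z_0$.

This proves the claim. Since $D-N=\lceil D^{1/4}\rceil$, the bound (7) is at most $3e^{-\sqrt D}$. Take $b=\sqrt{z_0}/k$. ∎

### 3.3. Proof of Theorem 2

Rotate the samples as in Section 2.4.1. The last $n-1$ samples, denoted by $\mathcal D$, are independent of $x$, and their law does not involve $w$. The first sample has an independent Gaussian input $g\in\mathbb R^N$ and the output
$$
\|x\|w+a\sqrt D\,(g'v+\tau z),\qquad v=\frac u{\sqrt D},\quad \tau=\frac\sigma{a\sqrt D}\le1 .
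$$
Given $\mathcal D$ and $g$, the vector $v$ follows its posterior $\mu_{\mathcal D}$, which is supported in the unit ball.

By Lemma 4 and Markov's inequality, $\mu_{\mathcal D}$ satisfies the probability bound in Lemma 3 with $H=\sqrt D/2$, except with probability $3e^{-\sqrt D/2}$. Take $r=\lceil4D^{1/12}\rceil$. Since $\log(1/\tau)\le2D^{1/12}$, the value of $H$ required in Lemma 3 is $O(D^{5/12}\log D)$, so the Lemma applies. It provides distributions $q_{\mathcal D,g}$. These can be chosen measurably, at an arbitrarily small extra error, from a countable family of finitely supported distributions.

Set $c_0=c_1b^2/8$, so that $c_0\nu=a^2Db^2/8$. The simulator receives $(x,\ xw+\sqrt{c_0\nu}\,\tilde e)$ and proceeds as follows.

1. It projects the output onto $x/\|x\|$, obtaining $\|x\|w+\mathcal N(0,c_0\nu)$.
2. It draws $\mathcal D$ and $g$ from their known laws, and draws $Q\sim q_{\mathcal D,g}$.
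3. It adds $a\sqrt D\,Q$ to the projection, uses the sum as the first output, and undoes the rotation.

For every $w$, the total variation error is at most $5\cdot2^{-r}+3e^{-\sqrt D/2}\le\exp(-2D^{1/12})$. ∎

### 3.4. Indistinguishable Cluster Structures

We now combine Theorem 2 with the usual moment-matching construction for mixtures. Let $1\le\ell\le m$ and $0<h\le1/\ell$. Let $G^0$ and $G^1$ be the laws of $h$ times a $\mathrm{Binomial}(\ell,1/2)$ variable conditioned to be even and odd, respectively. Each has at most $k$ atoms. Their difference is a multiple of an $\ell$th finite difference, so their moments of order below $\ell$ agree.

Fix a set $A$ of $\lceil D^{1/4}\rceil$ features. Draw the weights of the other $N$ features as $au$, independently across tasks. Under $P_0$, all weights of the features in $A$ are independent draws from $G^0$. Under $P_d$, for $d\in A$, feature $d$ uses $G^1$ instead. In every case, $W\in\mathcal W_k$.

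**Proposition 3.** *Assume (2) and $nh^2/\nu\le c\min\{1,\delta^{2/\ell}\}$, with $c$ sufficiently small. For any disjoint events $(E_d)_{d\in A}$ determined by the data,*
$$
\min_{d\in A}P_d(E_d)\le2D^{-1/16}.
$$

*Proof.* First consider one task of the single-feature regression in Theorem 2, with $w\sim G^0$ or $w\sim G^1$. Given $x$, a sufficient statistic has law $\mathcal N(\|x\|w/\sqrt{c_0\nu},1)$. Since $G^0$ puts mass $2^{1-\ell}$ at zero, its mixture density is at least $2^{1-\ell}$ times the standard Gaussian density. A Hermite expansion, together with $\mathbb E\|x\|^{2j}\le(2n)^jj!$, gives
$$
\chi^2\le2^{\ell-1}\sum_{j\ge\ell}\frac{(\ell h)^{2j}\,\mathbb E\|x\|^{2j}}{(c_0\nu)^j\,j!}\le C\Big(\frac{nh^2}\nu\Big)^{\ell}.
$$
For $T$ tasks, the likelihood ratio thus has second moment $(1+\chi^2)^T\le D^{1/8}$.

Choose $d\in A$ with $P_0(E_d)\le D^{-1/4}$. Apply the simulator of Theorem 2 to each task, and add the contributions of the features in $A\setminus\{d\}$, whose law is known. The two resulting laws are within $T\exp(-2D^{1/12})\le1/D$ of $P_0$ and $P_d$. By data processing and the Cauchy–Schwarz inequality,
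$$
P_d(E_d)\le D^{-1}+\sqrt{D^{1/8}(D^{-1/4}+D^{-1})}\le2D^{-1/16}. \qquad∎
$$

*Proof of Theorem 1, part 1.* Take $\ell=m$. Any distribution on the even multiples of $h$ is at $d_W$-distance at least $h$ from any distribution on the odd multiples. Hence an estimator with error below $h/2$ on all features identifies $d$ under $P_d$. By Proposition 3, this cannot succeed with probability $3/4$ for all $d$. Taking the largest permitted $h$ gives, for every $T$ allowed by (2),
$$
\varepsilon_*(n,T)\ge c\min\Big\{1,\ \sqrt{\nu/n}\,\min\{1,\delta^{1/m}\}\Big\}. \tag{8}
$$
For $T\ge\log D$, this is $c\psi$. ∎

*Proof of Corollary 1.* For $n\le n_*$, we have $\nu\asymp D$, and the claim follows from (8) and part 2 of Theorem 1.

Now let $(1+\gamma)n_*\le n\le D/2$, and put $S=1+D/\sigma^2\ge D$. Then $\sigma^2k^{2D/n}\le2DS^{-\gamma/2}$ and $D/n\le C\log S$. Apply Proposition 2 with $\lambda=(\gamma/8)\log S$. Its first term is at most $CS^{-\gamma/8}\log S\le\varepsilon/2$, and its second is at most $CD/(\gamma nT)$. This proves the upper bound.

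For the lower bound, let $B=\min\{T,\lfloor D/(2n)\rfloor\}$. Give $B$ tasks a common weight vector $w$, uniform on $[-1,1]^D$, and give the other tasks weight zero. The mean of $G_d$ is $Bw_d/T$. An estimator with error $\varepsilon$ therefore yields $\hat w$ with $\|\hat w-w\|\le z\sqrt D$, where $z=\varepsilon T/B$.

Condition on the inputs, the noise and any randomness of the estimator. Then $\hat w$ depends on $w$ only through its projection onto a subspace of dimension $\lfloor D/2\rfloor$. This projection lies in a ball of radius $\sqrt D$. On each of its fibers, the successful vectors $w$ lie in a ball of radius $z\sqrt D$. For $z\le1$, the successful vectors thus have volume at most $C^Dz^{D/2}$. Success with probability $3/4$ forces $z\ge c$, that is, $\varepsilon\ge c\min\{1,D/(nT)\}$. ∎

*Proof of Corollary 2.* Work on the event of Proposition 1, where $s^2\asymp D/n$. Suppose that $\hat G_d$ has fewer than $k_d$ atoms $\hat a_i$, and let $P(w)=\prod_i(w-\hat a_i)^2$. This polynomial has degree at most $2k-2$, and $\int P\,d\hat G_d=0$. Some true center is at distance at least $\rho/2$ from all the $\hat a_i$'s. Hence
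$$
\rho(\rho/2)^{2k-2}\le\int P\,dG_d\le Cs^{2k-2}\delta,
$$
which is false when $T\ge C(D/n)^{2k-2}\log D$.

For the converse, take $\ell=2k-2$ and $h=1/(2k)$. Then $G^0$ has $k$ atoms and $G^1$ has $k-1$, so the cluster counts identify $d$ under $P_d$. Since $a\ge c$ and $T\ge C\log D$, a Chernoff bound shows that $W$ satisfies the separation and size conditions with probability at least $1-1/D$, provided that $\rho$ is small. Finally, $n/D\le C/\log D$ and $T\le c(D/n)^{\ell}\log D$, so Proposition 3 applies. ∎

## 4. Conclusion and Future Work

Under Gaussian inputs and assumption (2), the centers and sizes of feature-level task clusters can be learned even from one noisy sample per task. The worst-case cost is governed by the effective noise variance (1). Up to $n_*$ samples per task, a polynomial-time moment estimator is minimax optimal. Beyond that point, cancelling the other features reduces the number of tasks sharply.

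Three questions remain. The estimator used above $n_*$ takes exponential time, and we do not know whether this is necessary. The additive term in part 3 of Theorem 1 is not shown to be optimal in general. Finally, the lower bound uses the rotation invariance of the inputs, so other designs would need a different way to isolate a feature.
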